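\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\Tq}{T_{\mathrm q}}
\newcommand{\Tr}{T_{\mathrm r}}

\title{Limits of Quantum Support Search for Standard Quadratic Programming:
Query Lower Bounds for Every Convexity Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cesarone, Corradini and Scozzari solve standard quadratic programming (StQP)
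exactly with $2^{n/2}\poly(n)$ quantum calls to an admissibility predicate and
an objective-comparison predicate, and ask whether the convexity graph can
shrink the search. We prove unconditional query lower bounds for all algorithms
that see the matrix only through these predicates. The bounds persist if the
algorithm may also obtain the optimal support of any strictly convex face and
the sign of any reduced cost there. Unrestricted StQP requires
$\Omega(\varphi^{n/2}n^{-1/4})=\Omega(1.272^n)$ quantum queries, where
$\varphi$ is the golden ratio. For every convexity graph, with $c$ cliques and
clique number $\omega$, the quantum query complexity is $\sqrt c$ up to a
factor $2^{O(\omega)}$, and it grows at least as $c^{0.29}$. It is therefore
$\Theta(\sqrt c)$ when $\omega$ is bounded. The hard instances are rational
matrices of polynomial bit length. Conversely, quantum backtracking with the
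same predicates runs in the square root of the number of admissible supports,
up to polynomial factors, and this exponent is optimal in the model. The lower
bounds do not apply to algorithms that read matrix entries or numerical
objective values, and for unrestricted StQP the gap between the bases $1.272$
and $\sqrt2$ remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a symmetric matrix $Q$ of order $n$, the standard quadratic program is
\begin{equation}\label{eq:stqp}
(\mathrm{StQP})\qquad v^*=\min_{x\in\Delta^n}x^TQx,
\qquad \Delta^n=\{x\in\mathbb R^n_+:e^Tx=1\},
\end{equation}
with $e=(1,\dots,1)^T$. Maximum clique reduces to it
\citep{MotzkinStraus1965,Bomze1998}, and a single negative direction already
makes it NP-hard \citep{ChenXia2026}.

\paragraph{Quantum support search.}
Some optimal solution of \eqref{eq:stqp} has an \emph{admissible support}, that
is, it lies inside a face on which the objective is strictly convex
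\citep{ScozzariTardella2008}. Such supports are cliques of the convexity graph
of $Q$. \citet{Cesarone2026} build exact reversible circuits that test
admissibility and compare admissible supports, and they run the minimum finding
of \citet{DurrHoyer1996} on each cardinality layer. Given a bound $U$ on the
clique number, their algorithm makes about
$\sum_{k\le U}\binom nk^{1/2}$ predicate calls, which is $2^{n/2}\poly(n)$ for
$U=n$. They leave open whether the convexity graph can confine the search to a
smaller, efficiently accessible domain. We ask how few calls \emph{any}
algorithm built on these predicates can make.

\paragraph{Lower bounds for structured search.}
The square root is optimal for an arbitrary table of values
\citep{Bennett1997}. This does not settle the question, because the
exponentially many answers of the predicates are governed by only $n(n+1)/2$
numbers. Dependence of this kind can be exploited: for linear forms with small
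integer coefficients, polynomially many comparisons determine exponentially
many signs \citep{KaneLovettMoran2019}. Hiding a single entry of $Q$ gives a
quantum lower bound of order $n$ only. Instances with $15120^{n/24}\approx
1.4933^n$ strict local solutions are known \citep{Bomze2018}, but a count of
local solutions is not by itself a lower bound for search. Finally, a bound
conditional on the strong exponential time hypothesis would be of doubtful
value, since that hypothesis has been reported refuted \citep[see][]{Chan2026}.

\paragraph{The gap: hiding an optimal support.}
An exponential lower bound calls for exponentially many matrices with different
optimal supports and almost identical predicates. The obvious attempt starts
from many tied minimizers and perturbs the matrix in favor of one of them. Such
a perturbation also reorders the others, and comparisons among them can reveal
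the favorite. We avoid this leak by confining the perturbation to the row and
column of an additional variable that vanishes at all the tied minimizers. The
ties then survive exactly, and the new variable is profitable at only one of
them. A generic scaling keeps the remaining answers unchanged.

\paragraph{Contributions.}
We work with a \emph{face oracle}, defined in Section~\ref{subsec:oracle}, which
includes the predicates of \citet{Cesarone2026} and solves any strictly convex
instance in one query.
\begin{enumerate}[leftmargin=*]
\item \emph{A planting theorem} (Section~\ref{sec:planting}). Every integer
copositive matrix with positive diagonal and $M$ minimal zeros yields, with one
more variable, a family of StQPs that requires order $\sqrt M$ quantum face
queries. The construction also works inside a prescribed convexity graph, where
the zeros supported on cliques are the ones that count.
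\item \emph{An exponential lower bound} (Section~\ref{subsec:unrestricted}).
Unrestricted StQP requires $\Omega(\varphi^{n/2}n^{-1/4})$ quantum and
$\Omega(\varphi^nn^{-1/2})$ randomized face queries, where
$\varphi=(1+\sqrt5)/2$. This holds even if $Q$ is known outside one row and
column. If the signs of the Cramer numerators are revealed too,
$\Omega(3^{n/6})$ quantum queries are still needed.
\item \emph{Bounds for every convexity graph} (Section~\ref{subsec:graphs}).
For a graph with $c$ cliques and clique number $\omega$, the quantum face-query
complexity is $\sqrt c$ up to a factor $2^{O(\omega)}$. It is polynomial on a
class of graphs exactly when the class has polynomially many cliques. As a
function of $n$ and $U$, the query count of \citet{Cesarone2026} is optimal up
to $2^{O(U)}$.
\item \emph{Search over admissible supports} (Section~\ref{sec:search}). The
original predicates suffice to solve a rational instance with
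$\sqrt{|\C|}$ times a polynomial number of gates, where $\C$ is its family of
admissible supports and $|\C|\le c$. No algorithm in the model lowers the
exponent $1/2$.
\end{enumerate}

\paragraph{Scope and positioning.}
The lower bounds count oracle calls and allow unlimited other computation. They
are not bounds on the gate complexity of StQP: anyone who reads the entries of
our instances sees the planted support. They do not cover oracles that return
numerical objective values, or that compare the stationary values of
inadmissible supports, a comparison which the circuits of \citet{Cesarone2026}
mask. They show what can be gained by reorganizing the search around the
predicates. For unrestricted StQP we do not determine the optimal base.

We are not aware of an earlier exponential query lower bound for this problem.
The closest technique is the adversary method of \citet{EricksonSeidel1995} and
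\citet{Erickson1999} for geometric degeneracy testing, in which any one of many
tuples can be collapsed without changing other sign tests. We also use the
hybrid argument of \citet{Bennett1997}, the minimal zeros of
\citet{Hildebrand2014}, and the cyclic polytopes of \citet{Gale1963}. Our zeros
need not be isolated, which is why there can be more of them than the strict
local solutions of \citet{Bomze2018}. The algorithm of
Section~\ref{sec:search} combines known tools, and its role is to complement
the lower bounds.

\vskip 7pt
\noindent\textbf{Organization.} Section~\ref{sec:model} fixes the notation and
the oracle model. Section~\ref{sec:planting} proves the planting theorem,
Section~\ref{sec:lower} derives the lower bounds, and Section~\ref{sec:search}
presents the algorithm. Section~\ref{sec:conclusions} states what remains open.
Appendix~\ref{app:proofs} proves three auxiliary lemmas.

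\section{Supports and the oracle model}
\label{sec:model}

\subsection{Admissible supports and the convexity graph}
\label{subsec:supports}

Write $[n]=\{1,\dots,n\}$. For nonempty $I\subseteq[n]$, let $\Delta^n_I$ be the
face of points supported in $I$, and let
$w(I)=\min\{x^TQx:x\in\Delta^n_I\}$. We call $I$ \emph{strictly convex} if the
objective is strictly convex on $\Delta^n_I$. Singletons are included. A
strictly convex $I$ has a unique minimizer $x_I$ on $\Delta^n_I$ and a unique
minimizer $u_I$ on the affine hull of $\Delta^n_I$. Its \emph{optimal support}
and \emph{reduced costs} are
\[
b(I)=\supp(x_I),\qquad r_j(I)=(Qx_I)_j-w(I)\quad(j\in[n]).
\]
The support $I$ is \emph{admissible} if it is strictly convex and $b(I)=I$. Let
$\C$ be the family of admissible supports. Then
\begin{equation}\label{eq:finite}
v^*=\min_{I\in\C}w(I)
\end{equation}
\citep{ScozzariTardella2008}, and a minimizer in \eqref{eq:finite} is an
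\emph{optimal admissible support}.

The convexity graph $G$ of $Q$ joins $i$ and $j$ when
$\gamma_{ij}=q_{ii}+q_{jj}-2q_{ij}>0$. Every strictly convex set is a clique of
$G$. We denote by $\omega$ the clique number, by $c_k(G)$ the number of cliques
of size $k$, and by $c(G)=\sum_{k\ge1}c_k(G)$ their total.

\subsection{Face oracles}
\label{subsec:oracle}

A \emph{face query} is a triple $(I,J,j)$ of two nonempty sets and an index. Its
answer consists of:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item whether $I$ is strictly convex, and whether $J$ is;
\item if $I$ is strictly convex, the set $b(I)$ and the sign of $r_j(I)$;
\item if both are strictly convex, the sign of $w(I)-w(J)$.
\end{enumerate}
Signs take values in $\{-,0,+\}$. The \emph{extended} oracle also returns, for
strictly convex $I$, the signs of the coordinates of $u_I$, which are those of
its Cramer numerators. A quantum algorithm may query in superposition, the
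answer being added bitwise to a target register.

The predicates $a_k$, $h_{k,J}$ and $g_{k,J}$ of \citet{Cesarone2026} depend
only on admissibility, on the order of the values of admissible supports, and
on a fixed tie-breaking rule. Each is therefore computed cleanly with two face
queries. Their classical controller uses numerical data only to evaluate these
predicates and to write down the final point, so their search belongs to the
model.

Let $\Tq(G)$ be the least number of face queries with which a quantum algorithm
returns an optimal admissible support, with probability at least $2/3$, for
every rational $Q$ with convexity graph $G$. The algorithm may depend on $G$.
Let $\Tr(G)$ be the same quantity for randomized algorithms. Order the cliques
by placing the admissible ones first, by increasing value, with ties broken by
a fixed rule. Minimum finding \citep{DurrHoyer1996} and enumeration on this
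ordered set give
\begin{equation}\label{eq:upper}
\Tq(G)=O\bigl(\sqrt{c(G)}\bigr),\qquad \Tr(G)=O\bigl(c(G)\bigr).
\end{equation}
These bounds ignore the cost of accessing the cliques, which is treated in
Section~\ref{sec:search}.

\subsection{Hidden families}
\label{subsec:hidden}

A finite family of matrices $(Q^\nu)_{\nu\in\N}$ is \emph{$\rho$-hidden} for an
oracle if there is a reference matrix $Q^0$ such that:
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item each query has different answers for $Q^\nu$ and $Q^0$ for at most $\rho$
indices $\nu$;
\item each set is an optimal admissible support of $Q^\nu$ for at most $\rho$
indices $\nu$.
\end{enumerate}

\begin{lemma}[Hybrid argument]\label{lem:hybrid}
Suppose that an algorithm with $T$ queries returns an optimal admissible support
with probability at least $2/3$ on every member of a $\rho$-hidden family. Then
\[
2T+1\ge\sqrt{\frac{2|\N|}{3\rho}}\quad\text{(quantum)},\qquad
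T+1\ge\frac{2|\N|}{3\rho}\quad\text{(randomized)}.
\]
\end{lemma}

This is the argument of \citet{Bennett1997}. A proof is given in
Appendix~\ref{app:hybrid}.

\section{Planting a hidden optimal support}
\label{sec:planting}

\subsection{Minimal zeros and planted pairs}
\label{subsec:zeros}

A symmetric matrix $P$ is copositive if $y^TPy\ge0$ for all $y\ge0$. A
\emph{zero} of $P$ is a nonzero $y\ge0$ with $y^TPy=0$. It minimizes the form on
the orthant, so
\begin{equation}\label{eq:zero}
Py\ge0,\qquad (Py)_i=0\quad\text{for }i\in\supp(y).
\end{equation}
A \emph{minimal zero support} is an inclusion-minimal support of a zero. For
such a set $A$, the kernel of the principal submatrix $P_A$ is spanned by a
positive vector $y^A$. Indeed, a zero with support $A$ lies in this kernel by
\eqref{eq:zero}, and moving it along an independent kernel vector would produce
a zero with smaller support. We extend $y^A$ by zeros outside $A$.

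Fix a graph $G$ on $[n]$ and a partition $[n]=Y\cup Z$. The elements of $Z$ are
called \emph{hubs}. Let $P$ be an integer copositive matrix indexed by $Y$, with
positive diagonal and entries of absolute value at most $H$. The set of
\emph{planted pairs} is
\[
\N=\{(A,z):\ A\text{ a minimal zero support of }P,\ z\in Z,\
A\cup\{z\}\text{ a clique of }G\}.
\]

\subsection{Construction of the instances}
\label{subsec:construction}

\paragraph{The unperturbed matrix.}
Put $\Lambda=6H$, let $\bar G$ be the adjacency matrix of the complement of $G$,
and define
\[
R=(P\oplus\Id_Z)+3H\Lambda^n\,\bar G .
\]
This matrix is copositive, and its zeros are the zeros of $P$ that are supported
on cliques. For every clique $I$,
\begin{equation}\label{eq:block}
R_I=P_{I\cap Y}\oplus\Id_{I\cap Z}.
\end{equation}

\paragraph{Generic scaling.}
For $d\in\mathbb R^n$ and nonsingular $R_I$, set $\kappa_I=d_I^TR_I^{-1}d_I$.

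\begin{lemma}[Generic weights]\label{lem:generic}
There is a rational vector $d$ of bit length $\poly(n,\log H)$, with
$\Lambda^i\le d_i\le2\Lambda^i$, such that the following hold for all nonempty
$I,J\subseteq[n]$.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item If $R_I$ is singular, then $d_I$ is not in its range.
\item If $R_I$ is nonsingular, then $\kappa_I\ne0$, no coordinate of
$R_I^{-1}d_I$ vanishes, and $R_{j,I}R_I^{-1}d_I\ne d_j$ for all $j\notin I$.
\item If $I\ne J$ and $R_I,R_J$ are nonsingular, then $\kappa_I\ne\kappa_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each requirement follows from the nonvanishing at $d$ of a nonzero polynomial of
degree at most two. For (G1), take $v^Td_I$ with a fixed nonzero
$v\in\ker R_I$. For (G2), the matrix $R_I^{-1}$ has no zero row, and $d_j$ does
not occur in $R_{j,I}R_I^{-1}d_I$. For (G3), $\kappa_I$ depends on exactly the
variables $d_i$ with $i\in I$. The product of all these polynomials is nonzero
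and has degree at most some integer $K=2^{O(n)}$. It cannot vanish on the whole
grid $d_i\in\{\Lambda^i(1+t/K):t=0,\dots,K\}$.
\end{proof}

Fix such a vector $d$, and let $D$ be the diagonal matrix with diagonal $d$.

\paragraph{The perturbations.}
Choose a rational $\varepsilon\in(0,1)$ such that
$\varepsilon\,e^Ty^B<\min_{i\in B}y^B_i$ for every minimal zero support $B$. The
entries of $y^B$ are proportional to cofactors of $P_B$, so $\varepsilon$ can be
taken of bit length $\poly(n,\log H)$.

Let $E^0$ be the symmetric matrix with entries $1$ between $Y$ and $Z$, and $0$
elsewhere. For $\nu=(A,z)\in\N$, let $E^\nu$ be obtained from $E^0$ by setting
the entries between $z$ and $A$ to $-\varepsilon$. A minimal zero support
$B\ne A$ has an element outside $A$. Hence, for $\nu\in\N\cup\{0\}$, every
minimal zero support $B$, and every $j\in[n]$,
\begin{equation}\label{eq:signs}
(E^\nu y^B)_j\ \begin{cases}
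=0,& j\in Y,\\
<0,& (B,j)=\nu,\\
>0,& j\in Z\text{ and }(B,j)\ne\nu .
\end{cases}
\end{equation}
The instances are
\begin{equation}\label{eq:instances}
Q^\nu(\eta)=D^{-1}(R+\eta E^\nu)D^{-1},\qquad \nu\in\N\cup\{0\},
\end{equation}
for a small $\eta>0$. The next lemma bounds the number of bits that $\eta$
needs.

\begin{lemma}[Size of the perturbation]\label{lem:eta}
Let $Q'$ and $Q''$ be rational symmetric matrices of order $n$ with entries of
bit length at most $L$. There is a number $\eta_0=2^{-\poly(n,L)}$, depending
only on $n$ and $L$, such that all answers of the extended oracle for
$Q'+\eta Q''$ are constant on $0<\eta\le\eta_0$.
\end{lemma}

The proof uses Cauchy's bound on the roots of a polynomial and is given in
Appendix~\ref{app:eta}.

\subsection{The planting theorem}
\label{subsec:planting}

\begin{theorem}[Planting]\label{thm:planting}
Let $G,Y,Z,P$ be as in Section~\ref{subsec:zeros}, with $\N\ne\emptyset$, and
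let $\rho=2\min\{|Z|,\omega\}$. There is a rational $\eta>0$ such that the
matrices \eqref{eq:instances} have convexity graph $G$ and bit length
$\poly(n,\log H)$, and $(Q^\nu(\eta))_{\nu\in\N}$ is $\rho$-hidden for the face
oracle. If every singular principal submatrix of $P$ is indexed by a minimal
zero support, the family is also $\rho$-hidden for the extended oracle.
\end{theorem}

\begin{proof}
The reference matrix is $Q^0(\eta)$. The convexity graph and the optimal
admissible supports are determined by the oracle answers. By
Lemma~\ref{lem:eta}, it therefore suffices to prove the assertions other than
the bit-length bound for all sufficiently small $\eta>0$.

Substitute $x=Dy$. The objective becomes $y^T(R+\eta E^\nu)y$, and the simplex
becomes $\{y\ge0:d^Ty=1\}$. At a point $y$ of value $w$, the $j$th reduced cost
has the sign of
\begin{equation}\label{eq:reduced}
(Ry)_j+\eta(E^\nu y)_j-w\,d_j .
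\end{equation}
We normalize $d^Ty^B=1$ and write $w_0(I)\ge0$ for the face value at $\eta=0$.

\emph{Convexity graph.} At $\eta=0$, for $i<j$,
\[
d_id_j\gamma_{ij}=R_{ii}\frac{d_j}{d_i}+R_{jj}\frac{d_i}{d_j}-2R_{ij},
\qquad 3H\le\frac{d_j}{d_i}\le2\Lambda^n .
\]
The diagonal entries of $R$ lie in $[1,H]$. On an edge of $G$ the expression is
at least $3H-2H>0$. On a non-edge it is at most
$2H\Lambda^n+3H-6H\Lambda^n<0$. These strict signs persist for small $\eta$.

\emph{Strictly convex sets.} We claim that they are the same as at $\eta=0$,
for every $\nu$. Only cliques $I$ need attention. If $R_I$ is positive definite
on $d_I^\perp$, or has a negative direction there, this remains true for small
$\eta$. Otherwise $R_I$ is positive semidefinite on $d_I^\perp$ with a null
direction $v\ne0$, and then $R_Iv=\mu d_I$ for some $\mu$. If $\mu\ne0$, then
$R_I$ is nonsingular by (G1), and $0=d_I^Tv=\mu\kappa_I$ contradicts (G2). Thus
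$R_Iv=0$, and $v$ vanishes on the hubs by \eqref{eq:block}. It follows that
$v^T(R+\eta E^\nu)_Iv=0$ for all $\eta$, so $I$ never becomes strictly convex.

\emph{Faces of positive value.} Let $I$ be strictly convex with $w_0(I)>0$. Let
$y$ be its minimizer at $\eta=0$, with support $B$. Then
$R_By_B=w_0(I)d_B$, so $R_B$ is nonsingular by (G1), and $w_0(I)=1/\kappa_B$. By
(G2), the quantity \eqref{eq:reduced} at $\eta=0$ is nonzero for every
$j\notin B$. By optimality it is positive for $j\in I\setminus B$.

The minimizer on the affine hull of the face $B$ depends continuously on
$\eta$. For small $\eta$ it stays positive on $B$, its reduced costs vanish on
$B$, and the other reduced costs keep their signs. It thus satisfies the
optimality conditions on the strictly convex face $I$. Consequently $b(I)=B$,
the signs of all $r_j(I)$ are independent of $\nu$, and $w(I)\to1/\kappa_B$ as
$\eta\to0$.

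\emph{Faces of value zero.} Let $I$ be strictly convex with $w_0(I)=0$. Its
minimizer at $\eta=0$ is the only normalized zero of $R$ in the face. It
therefore equals $y^B$ for a minimal zero support $B$, which we denote by
$B(I)$. Since $y^B$ vanishes on the hubs, its value is exactly $0$ for all
$\eta$ and $\nu$.

Now evaluate \eqref{eq:reduced} at $y^B$, using \eqref{eq:zero} for $R$ and
\eqref{eq:signs}. For $j\in Y$ it is nonnegative, independent of $\nu$, and zero
on $B$. For $j\in Z$ it is positive unless $\nu=(B,j)$. Say that $I$
\emph{exposes} $\nu=(A,z)$ if $I$ is strictly convex, $w_0(I)=0$, $B(I)=A$ and
$z\in I$. If $I$ does not expose $\nu$, then $y^B$ satisfies the optimality
conditions on $I$ for both $Q^\nu$ and $Q^0$. In both instances, then, $b(I)=B$
and $w(I)=0$, and $r_j(I)$ has the same sign in both unless $\nu=(B,j)$.

\emph{Comparisons.} Let $I$ and $J$ be strictly convex, and suppose that neither
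exposes $\nu$. If $w_0(I)\ne w_0(J)$, the strict inequality persists. If both
values are zero, both remain exactly zero. If they are equal and positive, then
$b(I)=b(J)$ by (G3), and the values remain equal. In all cases $w(I)-w(J)$ has
the same sign for $Q^\nu$ and $Q^0$.

\emph{Property (H1).} We have shown that the answer to $(I,J,j)$ can change only
if $\nu=(B(I),z)$ with $z\in I\cup\{j\}$, or $\nu=(B(J),z)$ with $z\in J$. When
$B(I)$ is defined, $I$ is a clique that meets $Y$, so $I\cup\{j\}$ contains at
most $\min\{|Z|,\omega\}$ hubs. The same bound holds for $J$. This proves (H1).

\emph{Property (H2).} Let $\nu=(A,z)$. Since $A\cup\{z\}$ is a clique, the form
$R+\eta E^\nu$ takes at $y^A+te_z$ the value
$t^2-2\eta\varepsilon t\,e^Ty^A$, which is negative for small $t>0$. Hence
$v^*<0$ for $Q^\nu$. A strictly convex set that does not expose $\nu$ has
nonnegative value, so every optimal admissible support exposes $\nu$. A set
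exposes at most $\min\{|Z|,\omega\}$ pairs, which proves (H2).

\emph{The extended oracle.} Let $I$ be strictly convex, and let $y(\eta)$ be the
minimizer on its affine hull, with value $\lambda(\eta)$. These are rational
functions of $\eta$ without a pole at $0$, and
\begin{equation}\label{eq:stationary}
(R+\eta E^\nu)_I\,y(\eta)=\lambda(\eta)\,d_I .
\end{equation}
If $R_I$ is nonsingular, no coordinate of $y(0)$ on $I$ vanishes, by (G2), and
the signs persist. If $R_I$ is singular, then \eqref{eq:block} and the
additional hypothesis show that $B=I\cap Y$ is a minimal zero support. Thus
$y(0)=y^B$ and $B=B(I)$. The coordinates in $B$ stay positive, and the hub
coordinates are $O(\eta)$. Multiplying \eqref{eq:stationary} by $y^B$ gives
\[
\lambda(\eta)=\eta\sum_{z\in I\cap Z}(E^\nu y^B)_z\,y_z(\eta)=O(\eta^2).
\]
Row $z$ of \eqref{eq:stationary} then reads
$y_z(\eta)=-\eta(E^\nu y^B)_z+O(\eta^2)$. By \eqref{eq:signs}, all hub
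coordinates in $I$ are negative unless $I$ exposes $\nu$. The count in (H1) is
therefore unchanged.
\end{proof}

\section{Query lower bounds}
\label{sec:lower}

\subsection{Matrices with many minimal zeros}
\label{subsec:seeds}

We apply Theorem~\ref{thm:planting} to two classical constructions. The first,
with alternating signs, is a Gale dual of a cyclic polytope
\citep{Gale1963,Ziegler1995}. The second is a quadratic form of the type used by
\citet{MotzkinStraus1965}, on the multipartite graphs of
\citet{MoonMoser1965}. In both, $2\le r\le n$, the diagonal is positive, and the
entries are integers of bit length $\poly(n)$.

\begin{lemma}[Signed moment curve]\label{lem:moment}
Given signs $\sigma_i\in\{\pm1\}$ for $i\in Y\subseteq[n]$, let $P$ be the Gram
matrix of the vectors $a_i=\sigma_i(1,i,\dots,i^{r-2})$. Then $P$ is positive
semidefinite, and its minimal zero supports are the $r$-element sets along which
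the signs alternate in increasing order.
\end{lemma}

\begin{proof}
The zeros are the nonzero $y\ge0$ with $\sum_iy_ia_i=0$. Any $r-1$ of the
vectors are independent. The kernel of $P_A$ is therefore one-dimensional
exactly when $|A|=r$. In that case it is spanned by the vector with coordinates
\[
y_i=\sigma_i\prod_{j\in A\setminus\{i\}}(i-j)^{-1},\qquad i\in A,
\]
because a divided difference on $r$ nodes annihilates polynomials of degree at
most $r-2$. The products alternate in sign along $A$. Hence the coordinates
share a sign exactly when the $\sigma_i$ alternate.
\end{proof}

\begin{lemma}[Color classes]\label{lem:colors}
Color $Y$ with $r$ colors. Let $W$ have entries $1$ on the diagonal, $2$ between
distinct elements of the same color, and $0$ elsewhere, and put $P=rW-ee^T$.
Then $P$ is copositive. Its minimal zero supports are the sets with exactly one
element of each color, and no other principal submatrix is singular.
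\end{lemma}

\begin{proof}
Let $y\ge0$ have sums $s_1,\dots,s_r$ on the color classes. Then
\[
y^TWy\ge\sum_ts_t^2\ge\frac{(e^Ty)^2}r .
\]
For $y\ne0$, both inequalities are tight exactly when each color carries one
nonzero coordinate and these coordinates are equal. Next, let $X\subseteq Y$
have $m_t$ elements of color $t$. The blocks $2ee^T-\Id$ of $W_X$ are
nonsingular, and
\[
e^TW_X^{-1}e=\sum_{t:\,m_t\ge1}\frac{m_t}{2m_t-1}.
\]
The matrix $P_X$ is singular exactly when this sum equals $r$, that is, when
every $m_t$ equals $1$.
\end{proof}

\subsection{Unrestricted StQP}
\label{subsec:unrestricted}

Let $K_n$ denote the complete graph on $[n]$.

\begin{theorem}[Exponential lower bound]\label{thm:unrestricted}
For the face oracle,
\[
\Tq(K_n)=\Omega\bigl(\varphi^{n/2}n^{-1/4}\bigr),\qquad
\Tr(K_n)=\Omega\bigl(\varphi^{n}n^{-1/2}\bigr).
\]
These bounds hold on a family of matrices of bit length $\poly(n)$ that have one
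negative eigenvalue and agree outside the last row and column. With the extended
oracle, $\Omega(3^{n/6})$ quantum or $\Omega(3^{n/3})$ randomized queries are
necessary on a second family of bit length $\poly(n)$ and convexity graph $K_n$.
\end{theorem}

\begin{proof}
Take $m=n-1$, $Y=[m]$ and $Z=\{n\}$, so that $\rho=2$. Put $p=\varphi^{-2}$,
for which $1-p=\varphi^{-1}$. Let $s$ be an integer nearest to $pm/(1+p)$, and
let $r=m-2s$, which is at least $2$ for large $n$. Use Lemma~\ref{lem:moment}
with $\sigma_i=(-1)^i$.

For every integer sequence $0\le s_1\le\dots\le s_r\le s$, the signs alternate
along $\{t+2s_t:t=1,\dots,r\}\subseteq[m]$. Therefore
\[
|\N|\ge\binom{r+s}{s}=\varphi^m\binom{r+s}{s}p^s(1-p)^r .
\]
The factor after $\varphi^m$ is the probability of $s$ successes in $r+s$
independent trials with success probability $p$. Since $|s-p(r+s)|\le1$,
Stirling's formula shows that it is $\Omega(m^{-1/2})$.
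Theorem~\ref{thm:planting} and Lemma~\ref{lem:hybrid} give the first two bounds.

The matrices $E^\nu$ vanish outside the last row and column, and $P$ is positive
semidefinite. Each instance is thus positive semidefinite on the hyperplane
$x_n=0$. It also takes a negative value, so it has exactly one negative
eigenvalue.

For the extended oracle, use Lemma~\ref{lem:colors} with
$r=\lfloor m/3\rfloor$ classes of at least three elements each. Then
$|\N|\ge3^r$, and the last assertion of Theorem~\ref{thm:planting} applies.
\end{proof}

\subsection{Arbitrary convexity graphs}
\label{subsec:graphs}

For $\theta>0$, define the weighted clique count
\[
\Phi_\theta(G)=\sum_{k\ge1}\theta^kc_k(G).
\]

\begin{theorem}[Lower bound for every graph]\label{thm:graphs}
For every graph $G$ on $[n]$ with clique number $\omega$,
\[
2\Tq(G)+1\ge\frac1\omega\sqrt{\frac{\Phi_{1/2}(G)}6},\qquad
\Tr(G)+1\ge\frac{\Phi_{1/2}(G)}{6\omega^2}.
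\]
The same inequalities hold for the extended oracle with $\Phi_{1/3}$ in place of
$\Phi_{1/2}$. In both cases, matrices of bit length $\poly(n)$ suffice.
\end{theorem}

\begin{proof}
Let $\theta=1/2$ for the face oracle and $\theta=1/3$ for the extended oracle,
and write $\Phi=\Phi_\theta(G)$. By Lemma~\ref{lem:hybrid}, it suffices to find
a $\rho$-hidden family with convexity graph $G$ and
$|\N|/\rho\ge\Phi/(4\omega^2)$.

\emph{Vertices and edges.} Suppose first that the terms with $k\le2$ contribute
at least $\Phi/2$. Then $c_1(G)+c_2(G)\ge\Phi$. Let $Q^0$ have entries $1$ on
the diagonal, $0$ on the edges and $2$ on the non-edges. For a vertex $\nu$,
change its diagonal entry to $-1/2$. For an edge $\nu$, change its two entries
to $-2$. Each resulting matrix has convexity graph $G$ and a negative optimal
value, and every optimal support contains $\nu$.

The answer to $(I,J,j)$ depends only on the entries within $I\cup\{j\}$, if $I$
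is a clique, and on those within $J$, if $J$ is a clique. For either oracle the
family is therefore $\rho$-hidden with
\[
\rho=\binom{\omega+2}2+\binom{\omega+1}2=(\omega+1)^2\le4\omega^2 .
\]

\emph{Larger cliques.} Otherwise some $k\ge3$ satisfies
$\theta^kc_k(G)\ge\Phi/(2\omega)$. We choose $Y$, $Z$ and $P$ at random, with
$r=k-1$.

For the face oracle, make each vertex a hub independently with probability
$1/k$, give the other vertices independent uniform signs, and use
Lemma~\ref{lem:moment}. A clique of size $k$ forms a planted pair if it has
exactly one hub and its other signs alternate. This has probability
$(1-1/k)^{k-1}2^{2-k}\ge2^{-k}$.

For the extended oracle, assign each vertex independently and uniformly to $Z$
or to one of the $k-1$ colors, and use Lemma~\ref{lem:colors}. A clique of size
$k$ forms a planted pair with probability $k!/k^k\ge3^{-k}$.

In both cases some outcome has $|\N|\ge\theta^kc_k(G)\ge\Phi/(2\omega)$, and
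Theorem~\ref{thm:planting} applies with $\rho\le2\omega$.
\end{proof}

Clearly $\Phi_{1/2}(G)\ge2^{-\omega}c(G)$. When $\omega$ is large, the following
estimate is better. It is proved in Appendix~\ref{app:cliques}.

\begin{lemma}[Weighted and unweighted clique counts]\label{lem:cliques}
With $\alpha=\log_2(3/2)>0.584$, every graph satisfies
$1+\Phi_{1/2}(G)\ge(1+c(G))^\alpha$.
\end{lemma}

\begin{corollary}[The role of the convexity graph]\label{cor:graphs}
For the face oracle, the following hold as $c(G)\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\omega$ is bounded, then $\Tq(G)=\Theta(\sqrt{c(G)})$ and
$\Tr(G)=\Theta(c(G))$.
\item In general $\Tq(G)+1\ge2^{-O(\omega)}\sqrt{c(G)}$. In particular,
$\Tq(G)=c(G)^{1/2-o(1)}$ whenever $\omega=o(\log c(G))$.
\item $\Tq(G)=\Omega(c(G)^{0.29})$. Hence $\Tq$ is polynomially bounded in $n$
on a class of graphs if and only if $c$ is.
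\item For the balanced complete $U$-partite graph on $[n]$,
\[
\Tq(G)+1\ge2^{-O(U)}\sum_{k\le U}\binom nk^{1/2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:graphs} and \eqref{eq:upper}. For
(c), use Lemma~\ref{lem:cliques} and $\omega\le\log_2(1+c(G))$. For (d), we have
$c(G)\ge\lfloor n/U\rfloor^U\ge(n/(2U))^U$, whereas $\binom nk\le(3n/U)^U$ for
$k\le U$. Now apply (b).
\end{proof}

Part (d) shows that layerwise minimum finding has the optimal query exponent
whenever $U=o(n)$, if only $n$ and $U$ are specified. Part (a) shows that, for
bounded clique number, knowledge of the whole graph helps exactly to the extent
that it reduces the number of cliques.

\section{Search over admissible supports and resource analysis}
\label{sec:search}

We now show that the quantum bound in \eqref{eq:upper} can be implemented with
polynomial overhead, without listing the cliques. In fact the domain can be
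reduced to $\C$. The following property underlies the clique algorithm of
\citet{ScozzariTardella2008}.

\begin{lemma}[Admissible facets]\label{lem:facet}
If $I$ is admissible and $|I|\ge2$, then $I\setminus\{i\}$ is admissible for
some $i\in I$.
\end{lemma}

\begin{proof}
Singletons are admissible, so assume $|I|\ge3$. Let $x$ minimize the objective
on the relative boundary of $\Delta^n_I$. In the affine hull, the sublevel set
through $x$ is a full-dimensional ellipsoid centered at $u_I$ and contained in
$\Delta^n_I$. It has only one supporting hyperplane at $x$, so $x$ lies in only
one facet. Thus $x$ is a relative-interior minimizer of that strictly convex
facet.
\end{proof}

We use quantum backtracking in the following form
\citep[Theorem~1.2]{Montanaro2018}. Consider a prefix-closed set of $N$ binary
strings of length at most $h$, with coherent tests for membership and for being
marked. Without knowing $N$, one can find a marked string or report that there
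is none, with probability at least $1-\delta$, using
$\sqrt N\poly(h)\log(1/\delta)$ tests and other operations, in polynomial space.

\begin{theorem}[Search over $\C$]\label{thm:search}
Let $Q$ be rational with total bit length $L$, and let $\delta\in(0,1/2]$. With
probability at least $1-\delta$, an optimal admissible support can be found with
\[
\sqrt{|\C|}\,\poly\bigl(n,\log(1/\delta)\bigr)
\]
admissibility tests and comparisons with an admissible incumbent, without
knowledge of $G$ or $|\C|$. With the circuits of \citet{Cesarone2026}, this takes
$\sqrt{|\C|}\poly(n,L,\log(1/\delta))$ gates and polynomially many qubits. For no
fixed $\beta<1/2$ do $|\C|^\beta\poly(n)$ face queries suffice on all instances,
even with success probability $2/3$.
\end{theorem}

\begin{proof}
\emph{The tree.} Let the parent of a singleton be $\emptyset$. Let the parent of
any other $I\in\C$ be $I\setminus\{i\}$, where $i$ is the least index allowed by
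Lemma~\ref{lem:facet}. Encode a node by the indices inserted along its path from
the root, with $\lceil\log_2(n+1)\rceil$ bits for each. The prefixes of these
encodings form a set of $O(|\C|\log(n+1))$ strings of length $O(n\log(n+1))$.
Membership is decided by $\poly(n)$ admissibility tests: check the parent rule
at each complete index, and try all completions of the last one.

\emph{Minimum finding.} Order $\C$ by value, with ties broken by a fixed rule,
and start from any singleton $J$. Each round uses the isolation method of
\citet{ValiantVazirani1986}. Draw a uniform, pairwise independent hash function
from incidence strings to $\{0,1\}^{n+1}$. For each $\ell=1,\dots,n+1$, search
the tree for a support that precedes $J$ and whose hash value starts with $\ell$
zeros. Replace $J$ by the best support found, if there is one.

Suppose that $t\ge1$ supports precede $J$, and take $\ell$ with
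$2t\le2^\ell<4t$. The probability that exactly one of them passes the hash test,
and that it is among the best $\lceil t/2\rceil$, is at least
\[
\frac t2\,2^{-\ell}\bigl(1-t\,2^{-\ell}\bigr)\ge\frac1{16}.
\]
In that event a correct search at least halves $t$. Since $t<2^n$ initially,
$O(n+\log(1/\delta))$ rounds with correct searches reach $t=0$ with probability
at least $1-\delta/2$. We divide the remaining error $\delta/2$ equally among
the searches. The circuits of \citet{Cesarone2026} implement each test cleanly
with $\poly(n,L)$ gates and qubits, which gives the resource bounds.

\emph{Optimality.} Take balanced complete $U$-partite graphs with $U$ fixed.
Then $|\C|\le c(G)=\Theta(n^U)$, and Corollary~\ref{cor:graphs}(a) requires
$\Omega(n^{U/2})$ queries. For large $U$ this exceeds $n^{\beta U}$ by more than
any given polynomial factor.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

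The convexity graph does allow the quantum search to be confined to a smaller
domain, at polynomial overhead. For algorithms that see the matrix through face
queries, the number of cliques also limits the gain. Its square root is the
query complexity up to a constant factor when the clique number is bounded, and
up to $2^{O(\omega)}$ in general.

For unrestricted StQP we have shown
\[
\Omega\bigl(\varphi^{n/2}n^{-1/4}\bigr)\le\Tq(K_n)\le O\bigl(2^{n/2}\bigr),
\]
and we have not closed this gap. A positive semidefinite choice of $P$ cannot
raise the base in the lower bound. Its normalized minimal zeros are the vertices
of a polytope with at most $n$ facets, and there are $O(\varphi^n)$ of them by
the upper bound theorem \citep{McMullen1970}. In the other direction,
Theorem~\ref{thm:planting} shows that an algorithm with $O(a^{n/2})$ face
queries would limit every rational copositive matrix of order $n$ with positive
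diagonal to $O(a^n)$ minimal zero supports. Lowering the base $\sqrt2$ in this
model would thus establish such a bound with $a<2$, and we know of none.

\appendix

\section{Proofs of the auxiliary lemmas}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:hybrid}}
\label{app:hybrid}

Defer all measurements and run the quantum algorithm on $Q^0$. Let $\psi_t$ be
its state before query $t$, and let $\psi$ be its final state. Let $\Pi_\nu$
project onto the queries that $Q^\nu$ and $Q^0$ answer differently, and let
$\Pi'_\nu$ project onto the outputs that are correct for $Q^\nu$. By (H1) and
(H2), both $\sum_\nu\Pi_\nu$ and $\sum_\nu\Pi'_\nu$ have norm at most $\rho$.

Replacing the oracle calls one at a time shows that the final state on $Q^\nu$
is within distance $2\sum_t\|\Pi_\nu\psi_t\|$ of $\psi$. Hence
\[
\sqrt{2/3}\le\|\Pi'_\nu\psi\|+2\sum_{t=1}^T\|\Pi_\nu\psi_t\|
\qquad(\nu\in\N).
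\]
Taking the Euclidean norm over $\nu$ gives
$\sqrt{2|\N|/3}\le(2T+1)\sqrt\rho$.

For a randomized algorithm, fix its random choices and run it on $Q^0$. At most
$T\rho$ members of the family answer one of its queries differently. All other
members lead to the same output, which is correct for at most $\rho$ of them.
Averaging over the random choices gives $2|\N|/3\le(T+1)\rho$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:eta}}
\label{app:eta}

Multiply $Q'$ and $Q''$ by a common positive denominator. This changes no oracle
answer and gives integer entries of bit length $\poly(n,L)$. For each $I$,
eliminate one coordinate by the simplex equation, and let $\delta_I$ be the
determinant of the reduced quadratic part, with $\delta_I=1$ for singletons. By
Sylvester's criterion, strict convexity is decided by the signs of the leading
principal minors of this reduced matrix. For strictly convex $I$ we have
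$\delta_I>0$, and Cramer's rule gives
\[
(u_I)_i=\frac{z_{I,i}}{\delta_I},\qquad u_I^TQu_I=\frac{p_I}{\delta_I},
\]
where $z_{I,i}$ and $p_I$ are polynomials in the entries of $Q$.

For strictly convex $I$, the set $b(I)$ is the unique admissible subset of least
value. All answers are therefore determined by the signs of the leading minors
and of
\[
z_{I,i},\qquad \sum_{i\in I}q_{ji}z_{I,i}-p_I,\qquad
p_I\delta_J-p_J\delta_I .
\]
Each of these quantities is a signed sum of at most $2^{\poly(n)}$ products of
at most $2n$ entries of $Q$. For $Q=Q'+\eta Q''$, each is a polynomial in $\eta$
whose integer coefficients are bounded in absolute value by a common
$M=2^{\poly(n,L)}$. If such a polynomial is not identically zero, its
lowest-order nonzero term dominates for $0<\eta\le1/(M+2)$, because
$M\eta/(1-\eta)<1$ there. All signs are thus constant on this interval.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cliques}}
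\label{app:cliques}

We prove $\sum_{I\in\mathcal F}2^{-|I|}\ge|\mathcal F|^\alpha$ for every nonempty
finite family $\mathcal F$ closed under taking subsets. The cliques of $G$,
together with the empty set, form such a family.

The claim is clear for $\mathcal F=\{\emptyset\}$. Otherwise choose an element
$i$ that occurs in $\mathcal F$, and put
\[
\mathcal F_0=\{I\in\mathcal F:i\notin I\},\qquad
\mathcal F_1=\{I\setminus\{i\}:i\in I\in\mathcal F\}.
\]
Both families are closed under taking subsets, and
$\mathcal F_1\subseteq\mathcal F_0$. By induction the sum is at least
$|\mathcal F_0|^\alpha+\frac12|\mathcal F_1|^\alpha$. It remains to show that
\[
g(t)=1+\tfrac12t^\alpha-(1+t)^\alpha\ge0\qquad(0\le t\le1).
\]
We have $g(0)=g(1)=0$. For $t>0$, the derivative $g'(t)$ has the sign of the
decreasing function $\frac12-(t/(1+t))^{1-\alpha}$. Thus $g$ first increases and
then decreases, and so it is nonnegative on $[0,1]$.
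\hfill$\square$

\end{document}
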